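# MORSE–SMALE GROWTH TRANSFORMATIONS AND THEIR REALIZATION BY POLYNOMIALS AND GRADIENT STEPS

Claude

*Autonomous unpublished manuscript*

This paper determines which Morse–Smale dynamics a polynomial growth transformation can have on a hill lying inside the simplex. Let $M$ be the open simplex $\{x_i>0,\ \sum x_i=1\}$ in $R^{n+1}$. Let $P$ be a homogeneous polynomial of degree $d$ in which every monomial has a positive coefficient, and put
$$\mathscr T_P(x)_i=\frac{x_i}{d\,P(x)}\frac{\partial P}{\partial x_i}.$$
Baum and Eagon [2] proved that $\mathscr T_P$ increases $P$. Baum and Sell [3, Theorem 6] proved that
$$P(x)\le P\big((1-t)x+t\mathscr T_P(x)\big)\qquad(0<t\le 1),\tag{1}$$
with equality only at fixed points. They deduced that $\mathscr T_P$ cannot leave a hill of $P$, and they proposed studying its iterates by topological dynamics.

The maps occurring in (1) are diffeomorphisms (§4). Thus $\mathscr T_P$ is joined to the identity by diffeomorphisms that fix the critical points and never lower $P$. We say that it increases $P$ *isotopically*. Our main result is that, for Morse–Smale systems on an interior hill, there is no other restriction. The terms are defined in §2.

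**THEOREM.** *Let $n\ge2$ and $0<\varepsilon<1$. Up to topological conjugacy near the attractor, the following five classes contain the same Morse–Smale systems.*

(a) *The embeddings of a compact domain $W\subset R^n$ into its interior that increase isotopically some Morse function having $W$ as a hill.*

(b) *The maps $\mathscr T_P$ on hills of $P$ in $M$, where $P$ is as above.*

(c) *The maps $x+\nabla u(x)$ on hills of $u$, where $I+\nabla^2u>0$ on $R^n$.*

(d) *The maps $x+\nabla u(x)$ on hills of $u$, where $|\nabla^2u|<\varepsilon$ on $R^n$.*

(e) *The mean shift maps $x+K^{-1}\nabla\log\varrho(x)$ on hills of finite Gaussian mixtures $\varrho(x)=\sum w_ae^{-K|x-a|^2/2}$ on $R^n$.*

No dimensions are added. Classes (c) and (d) show that gradient ascent with a step arbitrarily small relative to the Lipschitz constant of the gradient already produces all of these systems. They include systems that embed in no flow.

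In §2 we cut a growth diffeomorphism into pieces and show that a suitable deformation changes only the way they are glued. In §3 we prove the analogue of (a) ⇔ (d) on any closed Riemannian manifold of dimension at least two. The theorem above follows in §4. In §5 we obtain an explicit criterion on closed oriented surfaces: the periodic points must be fixed, the saddles must have positive eigenvalues, and the map must be isotopic to the identity relative to its fixed points. Two examples are given in §6, and the main construction is deferred to §7.

The model for these results is Smale's theorem [17] that a gradient-like vector field is a gradient for a suitable metric. Here time is discrete and the metric is prescribed. The existence of a Morse function increased by a given diffeomorphism was studied by Pixton [16], and embedding in flows by Palis [12] and in [9]. We do not treat hills that meet $\partial M$ or systems that are not Morse–Smale, and we obtain no bound on the degree of $P$.

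**2. Growth diffeomorphisms.** All maps other than conjugacies are $C^\infty$. A *hill* of a function $f$ is a compact component $W$ of a set $\{f\ge c\}$ that contains no critical point of value $c$. A closed connected manifold is a hill of every function on it.

A *system* is an embedding $\sigma$ of a compact connected manifold $W$ into its interior. Its *attractor* is $\bigcap_k\sigma^k(W)$. It is *Morse–Smale* if its nonwandering set consists of finitely many hyperbolic periodic points whose stable and unstable manifolds meet transversally. Two systems are *equivalent* if a homeomorphism between neighborhoods of their attractors matches the attractors and conjugates the maps near them. On closed manifolds this is topological conjugacy.

DEFINITION. Let $W$ be a hill of $f$. We say that $\sigma$ *increases $f$ isotopically* if there is a smooth family of embeddings $S_t:W\to W$, $0\le t\le1$, such that

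(i) $S_0$ is the identity and $S_1=\sigma$,

(ii) $f(S_tx)\ge f(x)$ for all $x$ and $t$,

(iii) every $S_t$ fixes the critical points of $f$ in $W$.

We shall use the *stability theorem* [12], [14]: a diffeomorphism that is $C^1$-close to a Morse–Smale diffeomorphism of a closed manifold is Morse–Smale, and the two are conjugate by a homeomorphism close to the identity.

For the rest of this section $X$ is a closed connected Riemannian manifold, $f$ is a Morse function on $X$ with critical set $C$, and $\varphi_t$ is the flow of $\nabla f$. A diffeomorphism $\sigma$ is *strict* if it fixes $C$ pointwise and, for some $\kappa>0$,
$$f(\sigma x)-f(x)\ge\kappa\operatorname{dist}(x,C)^2.\tag{2}$$
A *strict path* is a smooth path of such maps with a common $\kappa$. If a diffeomorphism $S$ satisfies (ii) and (iii), then $\varphi_\eta S$ is strict for every $\eta>0$.

Each orbit of a strict $\sigma$ converges to a point of $C$ in both time directions, and $C$ is the nonwandering set. If $q\in C$, $A=D\sigma(q)$ and $H$ is the Hessian of $f$ at $q$, then (2) gives
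$$A^THA-H>0.\tag{3}$$
In particular $q$ is hyperbolic.

LEMMA 1. *Let $\sigma_t$ be a strict path with $\sigma_1$ Morse–Smale. There is a strict path $\sigma'_t$ such that $\sigma_0'=\sigma_0$, every $\sigma'_t$ equals $\sigma_0$ on one neighborhood of $C$, and $\sigma_1'$ is Morse–Smale and conjugate to $\sigma_1$ by a homeomorphism fixing $C$.*

*Proof.* For small $\rho>0$ choose $\beta:X\to[0,1]$ that vanishes near $C$, equals $1$ outside the $\rho$-neighborhood of $C$, and satisfies $\operatorname{dist}(x,C)\,|d\beta|\le\rho$. A slowly varying function of $\log\operatorname{dist}(x,C)$ will do. For $0\le a\le b\le 1$ put
$$\sigma_{a,b}(x)=\sigma_{t(x)}(x),\qquad t(x)=a+(b-a)\beta(x).\tag{4}$$
This map satisfies (2). Since $\partial\sigma_t/\partial t$ vanishes on $C$, its derivative at $x$ differs by $O(\rho)$ from $(D\sigma_t)(x)$, $t=t(x)$. For small $\rho$ it is therefore a covering homotopic to $\sigma_b$, hence a diffeomorphism.

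Take $\sigma'_t=\sigma_{0,t}$. The path $\sigma_{a,1}$ joins $\sigma_1'$ to $\sigma_1$. By the stability theorem it suffices to show that all the $\sigma_{a,1}$ are Morse–Smale when $\rho$ is small.

We use a criterion of Mañé [11], which is elementary here. For a strict $\sigma$ and a covector $\xi$ at $x$, put $\xi_k=\xi\circ D\sigma^k(x)^{-1}$. As $k\to+\infty$, $\xi_k$ tends to $0$ if $\xi$ annihilates the stable manifold through $x$, and it is unbounded otherwise. The same holds backward for the unstable manifold. So $\sigma$ is Morse–Smale if and only if it has no nonzero bounded orbit of covectors.

Suppose that maps $\sigma_{a,1}$ with $\rho\to0$ have such orbits. Normalize them so that $|\xi_0|=1$ and $|\xi_k|\le2$, and pass to a limit for each $k$. If the limiting base point is not in $C$, we obtain a nonzero bounded orbit of covectors for $\sigma_1$, which is impossible.

If the limiting base point is $q\in C$, we obtain a nonzero bounded sequence with $\xi_k=A_k^T\xi_{k+1}$, where $A_k=D\sigma_{t_k}(q)$. Computing the inertia of $\begin{pmatrix}H&A^T\\A&H^{-1}\end{pmatrix}$ from its two Schur complements shows that (3) implies $AH^{-1}A^T-H^{-1}>0$. Hence, for some $\kappa'>0$,
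$$\xi_k^TH^{-1}\xi_k-\xi_{k+1}^TH^{-1}\xi_{k+1}\ge\kappa'|\xi_{k+1}|^2 .$$
Summation shows that $\xi_k\to0$ in both directions. The left sides then sum to zero, so every $\xi_k$ vanishes. This contradiction proves the lemma.

We now cut $X$ into invariant pieces. The use of orbit spaces for this purpose is standard in the classification of Morse–Smale diffeomorphisms, cf. [5].

Let $v_1<\dots<v_m$ be the critical values, and choose $c_j\in(v_j,v_{j+1})$. For a strict $\sigma$ let
$$U_j(\sigma)=\Big\{x:\lim_{k\to-\infty}f(\sigma^kx)\le v_j\le\lim_{k\to+\infty}f(\sigma^kx)\Big\},\qquad V_j=U_j\cap U_{j+1},$$
with $V_0=V_m=\varnothing$. These sets are open and invariant, and the indices $j$ with $x\in U_j$ form an interval. The set $V_j$ consists of the orbits that cross the level $c_j$. On it $\sigma$ acts freely and properly, with compact quotient. The complements of $V_j$ and $V_{j-1}$ in $U_j$ are the stable and unstable sets of $C_j=C\cap f^{-1}(v_j)$.

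An *isomorphism* between two pieces $U_j$ is a diffeomorphism that conjugates the maps, fixes $C_j$, and matches the subsets $V_{j-1}$ and $V_j$.

THEOREM 1. *Let $\sigma_t$ be a strict path that is independent of $t$ near $C$. Then there are isomorphisms $e_j^t:U_j(\sigma_0)\to U_j(\sigma_t)$, smooth in $t$, with $e^0_j$ the identity.*

*Proof.* Let $\hat\sigma(x,t)=(\sigma_tx,t)$, and let $\hat U_j,\hat V_j\subset X\times[0,1]$ be the unions over $t$ of the corresponding sets. We construct a $\hat\sigma$-invariant vector field $Z$ on $\hat U_j$ with $dt(Z)=1$.

Let $N$ be a small neighborhood of $C_j$ on which $\sigma_t=\sigma_0$. By (2), a step from a point outside $N$, at a level near $v_j$, raises $f$ by a definite amount. Hence there is a smaller open neighborhood $N'$ such that every orbit segment with both ends in $N'$ stays in $N$. It follows that $\partial_t$ extends from $N'\times[0,1]$ to an invariant field $Z'$ on the saturation of that set.

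Let $N''\subset N'$ be a compact neighborhood of $C_j$, and let $Y$ be the saturation of $N''\times[0,1]$. Then $Y$ is a neighborhood of the stable and unstable sets of $C_j\times[0,1]$. Its intersection with $\hat V_{j-1}\cap\hat V_j$ is relatively closed, because orbits there cross from level $c_{j-1}$ to level $c_j$ in locally bounded time. Using a partition of unity on $(\hat V_{j-1}\cap\hat V_j)/\hat\sigma$, combine $Z'$ with any lift of $\partial_t$, keeping $Z'$ on $Y$. This defines $Z$.

A point of the stable set lies on a curve $t\mapsto(\sigma_t^{-k}x,t)$, where the forward $\sigma_0$-orbit of $x$ stays in $N''$. This is an integral curve of $Z$, defined on $[0,1]$ and contained in the stable set. The same is true of the unstable set. The remaining integral curves therefore stay in $\hat V_{j-1}\cap\hat V_j$. They exist on $[0,1]$ because $Z$ descends to the compact manifold $\hat V_j/\hat\sigma$. The flow of $Z$ gives $e_j^t$.

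THEOREM 2. *Let $\sigma$ be strict for $f$. Let $F$ be strict for a Morse function having the same critical points, with their values in the same order. Let $h_j:U_j(\sigma)\to U_j(F)$ be isomorphisms, and put $\mu_j=h_{j+1}^{-1}h_j$ on $V_j(\sigma)$. If the $\mu_j$ are sufficiently close to the identity, in the $C^1$ sense on compact sets, then $F$ is conjugate by a diffeomorphism fixing $C$ to a map in any prescribed $C^1$-neighborhood of $\sigma$. The required closeness does not depend on $F$.*

*Proof.* Take a narrow band $|f-c_j|\le\gamma$ around each level $c_j$. It lies in $V_j(\sigma)$. On the band choose a map $\tilde\mu_j$ that is $C^1$-close to the identity, equal to $\mu_j$ near the bottom and equal to the identity near the top. Define $h=h_{j+1}\tilde\mu_j$ on the $j$th band, and $h=h_j$ on the region between bands that contains $C_j$.

On any given compact subset of $U_j(\sigma)$, the map $k_j=h_j^{-1}h$ is locally a product of at most $m$ of the maps $\mu_i^{\pm1}$ and $\tilde\mu_i$, evaluated on fixed compact subsets of their domains. So it is defined there and is $C^1$-close to the identity. Thus $h$ is a local diffeomorphism, hence a covering. A point of $C_m$ has only one preimage, so $h$ is a diffeomorphism.

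Now cover $X$ by compact subsets of the $U_j$. On the $j$th of them $h^{-1}Fh=k_j^{-1}\sigma k_j$, which is $C^1$-close to $\sigma$.

**3. Gradient steps.** Assume now that $\dim X\ge2$. For a function $u$ define
$$G_u(x)=\exp_x\nabla u(x).$$
Call $u$ *$\varepsilon$-small* if $|\nabla u|<\varepsilon$ and $|\nabla^2u|<\varepsilon$. There is an $\varepsilon_X\in(0,1)$ such that, for $\varepsilon_X$-small $u$ and $0\le t\le1$, the map $G_{tu}$ is a diffeomorphism and
$$u(G_{tu}x)\ge u(x)+\tfrac t2|\nabla u(x)|^2 .\tag{5}$$
At a critical point $DG_u=I+\nabla^2u$. So if such a $G_u$ is Morse–Smale, then $u$ is a Morse function and $G_u$ increases it isotopically. For the converse we need to prescribe how the pieces of $G_u$ are glued.

Let $L$ be a closed two-sided hypersurface, not necessarily connected. Let $L\times(-r,r)$ be a collar with coordinates $(y,s)$, in which $s$ is the signed distance and the metric is $\gamma_s+ds^2$. If $u$ depends only on $s$, then $G_u(y,s)=(y,s+u'(s))$.

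Fix $\varepsilon<\min(\varepsilon_X,r/4)$ and a compact interval $J\subset(-r/2,r/2)$. For $\delta>0$, a *$\delta$-insert in $J$* is an $\varepsilon$-small function $u$ on the collar such that $\partial_su>0$ and $u-\delta s$ is constant on each side of $L\times J$.

For such a $u$, the map $G_u$ extends to a diffeomorphism of $L\times R$ that equals $(y,s+\delta)$ outside $L\times J$. By (5) every orbit runs from one end to the other. For $\delta\theta$ to the left of $J$ and $k$ large, write
$$G_u^k(y,\delta\theta)=(y',\delta(\theta'+k)).$$
The map $(y,\theta)\mapsto(y',\theta')$ extends to a diffeomorphism $\Theta_u$ of $L\times R$ commuting with $\tau(y,\theta)=(y,\theta+1)$. We call it the *transit map*.

Let $\Gamma$ be the group of diffeomorphisms of $L\times R$ commuting with $\tau$, taken modulo powers of $\tau$, with the $C^\infty$ topology. Let $\Gamma_0$ consist of the elements joined to the identity by a smooth path.

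THEOREM 3. *There is a $\delta_0>0$, depending only on the collar and on $\varepsilon$, such that for each $\delta<\delta_0$ every element of $\Gamma_0$ is a limit of transit maps of $\delta$-inserts.*

The proof occupies §7.

THEOREM 4. *Let $X$ be a closed connected Riemannian manifold of dimension at least two. Let $\sigma$ be a Morse–Smale diffeomorphism that increases a Morse function $f$ isotopically. For every $\varepsilon>0$ there is an $\varepsilon$-small $u$, with the same critical set $C$ as $f$, such that $G_u$ is Morse–Smale and is conjugate to $\sigma$ by a homeomorphism fixing $C$. Given a regular value $c$ of $f$, one may require $\{f\ge c\}$ to be a superlevel set of $u$.*

*Proof.* Choose the $c_j$ different from $c$, and let $L_j=f^{-1}(c_j)$. By uniqueness of collars we may change $f$ and $\sigma$ by a diffeomorphism supported near the $L_j$, so that $f=c_j+s$ on a collar $L_j\times(-r,r)$. Take $r$ so small that each collar is the set $|f-c_j|<r$ and misses the level $c$. We may assume that $\varepsilon<\min(\varepsilon_X,r/4)$.

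Choose $\eta>0$ so that $\eta f$ is $\varepsilon$-small, $\eta<\delta_0$ for every collar, and the stability theorem for $\sigma$ applies to $\varphi_\eta\sigma$. The path $\varphi_{t\eta}G_{(1-t)\eta f}$, followed by $\varphi_\eta S_t$, is after reparametrization a strict path from $G_{\eta f}$ to $\varphi_\eta\sigma$. Lemma 1 replaces it by a strict path $\sigma_t$ that is independent of $t$ near $C$. Here $\sigma_0=G_{\eta f}$, and $\sigma_1$ is Morse–Smale and conjugate to $\sigma$ by a homeomorphism fixing $C$.

In the $j$th collar $\sigma_0$ is translation by $\eta$. So the coordinate $\theta=s/\eta$ identifies $(V_j(\sigma_0),\sigma_0)$ with $(L_j\times R,\tau)$. Put $e_j=e_j^1$, with $e_j^t$ as in Theorem 1. The path $(e^t_{j+1})^{-1}e^t_j$ shows that
$$g_j=e_{j+1}^{-1}e_j\in\Gamma_0 .$$
By Theorem 3, choose $\eta$-inserts whose transit maps $\Theta_j$ are close to $g_j$. Let $u$ be given by these inserts in the collars and by $\eta f$ between them, with additive constants chosen so that the parts fit. Then $u$ is $\varepsilon$-small, it has the critical points of $f$ in the same order, and $\{f\ge c\}$ is one of its superlevel sets. Put $F=G_u$.

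The maps $F$ and $\sigma_0$ agree on the slab $\{c_{j-1}+r/2<f<c_j-r/2\}$, where $c_0=-\infty$ and $c_m=+\infty$. Their steps are shorter than $r/4$. So for either map $U_j$ is the union of the orbits that meet this slab, and each such orbit meets it during a single interval of time. The identity map of the slab therefore extends to an isomorphism $\iota_j:U_j(F)\to U_j(\sigma_0)$. By the definition of the transit map, $\iota_{j+1}\iota_j^{-1}=\Theta_j$.

For $h_j=\iota_j^{-1}e_j^{-1}$ we obtain
$$h_{j+1}^{-1}h_j=e_{j+1}(\Theta_jg_j^{-1})e_{j+1}^{-1}.$$
Up to a power of $\sigma_1$, this is as close to the identity as we wish. The powers are removed by composing $h_2,h_3,\dots$ in turn with powers of $F$. By Theorem 2, $F$ is smoothly conjugate to a map $C^1$-close to $\sigma_1$. The stability theorem completes the proof.

**4. Homogeneous polynomials.** We now prove the theorem stated at the beginning, in two parts.

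THEOREM 5. *Every Morse–Smale system in class* (b), (c), (d) *or* (e) *belongs to class* (a).

*Proof.* Write $P=\sum C_\alpha x^\alpha$ and give the exponent $\alpha$ the probability $C_\alpha x^\alpha/P(x)$, cf. [6]. Then
$$\mathscr T_P(x)=\frac{E(\alpha)}d,\qquad\frac{\partial\mathscr T_P(x)_i}{\partial x_j}=\frac{\operatorname{Cov}(\alpha_i,\alpha_j)}{d\,x_j}.\tag{6}$$
Since all monomials occur, the range of the covariance matrix is the tangent space of $M$. So $D\mathscr T_P$ has positive eigenvalues on that space, and $S_t=(1-t)I+t\mathscr T_P$ is a local diffeomorphism of $M$. It extends continuously to the closed simplex and maps the boundary into itself. It is therefore a covering of $M$, hence a diffeomorphism. (For quadratic $P$ compare [10]. For nonhomogeneous $P$ injectivity can fail [15].)

Each $S_t$ fixes the critical points. By (1) and connectedness it maps each hill into itself. Hyperbolicity of the fixed points makes the critical points nondegenerate. This settles (b).

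In case (c), $S_t=I+t\nabla u$ is the gradient of a function with positive definite Hessian, so it is an embedding. Convexity of $u+|x|^2/2$ gives
$$u(S_tx)\ge u(x)+(t-t^2/2)|\nabla u(x)|^2,$$
and we conclude as before. Class (d) is contained in (c). A mean shift map is the gradient of a function of the form
$$\Phi_K(x)=K^{-1}\log\sum_a b_ae^{Ka\cdot x},\qquad b_a>0.\tag{7}$$
If it embeds a hill, the points $a$ affinely span $R^n$. Then $\nabla^2\Phi_K>0$ everywhere, and we are again in case (c).

THEOREM 6. *Every Morse–Smale system in class* (a) *is equivalent to Morse–Smale systems in each of the classes* (b), (c), (d) *and* (e).

*Proof.* Place $W$ in a large flat torus $X$. Add a constant to $f$ and extend it to a Morse function on $X$ with $W=\{f\ge0\}$.

The embeddings $\varphi_{1-t}S_t$ take $W$ into its interior. By isotopy extension they equal $k_t\varphi_1$ on $W$, where $k_t$ is an isotopy of $X$ from the identity, supported in the interior of $W$. For $x\notin W$, the point $k_t\varphi_1x$ either equals $\varphi_1x$ or lies in $W$. Hence $\tilde\sigma=k_1\varphi_1$ extends $\sigma$ and increases $f$ isotopically on $X$.

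The nonwandering points of $\tilde\sigma$ outside $W$ are the critical points there, and they are hyperbolic. Only their unstable manifolds can take part in a nontransversal intersection. The Kupka–Smale argument [13] removes such intersections by arbitrarily small perturbations near fundamental domains of these manifolds. The perturbations can be supported in a compact subset of $X\setminus(W\cup C)$. There $f$ increases strictly, so the isotopy property survives. We may thus assume that $\tilde\sigma$ is Morse–Smale.

Apply Theorem 4 with $c=0$, decreasing $\varepsilon$ so that $\varepsilon\le1/2$. Then $W$ is a hill of $u$. For both $\tilde\sigma$ and $G_u$, the attractor in $W$ is the union of the unstable manifolds of the points of $C\cap W$. So the conjugacy is an equivalence between $(W,\sigma)$ and $(W,G_u)$. Lifting $u$ to $R^n$ gives (d) and (c).

Suppose next that, near $W$, a map $T$ is $C^1$-close to $G_u$ and a function $\tilde u$ is $C^1$-close to $u$. A cutoff extends $T|_W$ to a small perturbation of $G_u$ on the torus. So $(W,T)$ is Morse–Smale and equivalent to $(W,G_u)$. Also $\tilde u$ has a hill $W'$ close to $W$. Since $T(W\cup W')$ lies in the interior of $W\cap W'$, the same conclusion holds for $(W',T)$. It remains to find such approximations in classes (e) and (b).

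Let $\Phi(z)=|z|^2/2+u(z)$, and let $\Phi^*$ be its Legendre transform. Both are smooth and uniformly convex. Consider
$$K^{-1}\log\int e^{K(a\cdot z-\Phi^*(a))}\,da.$$
Its gradient is the mean of the normalized integrand, and its Hessian is $K$ times the covariance. By Laplace's method it tends to $\Phi$ in $C^2$ on compact sets as $K\to\infty$. Fix a large integer $K$, and replace the integral by a finite Riemann sum over rational points $a$. We obtain a function (7) that is $C^2$-close to $\Phi$ near $W$. Now $\varrho=\exp K(\Phi_K-|z|^2/2)$ is a Gaussian mixture whose mean shift map is $\nabla\Phi_K$. This gives (e).

For (b), put $N=n+1$ and identify $R^n$ isometrically with $\{z\in R^N:\sum z_i=0\}$. Choose the points $a$ above to be rational in these coordinates. Let $p$ be a large multiple of their denominators, and put
$$x_i(z)=\frac{1+z_i/p}{N},\qquad\alpha_i(a)=Kp^2+Kpa_i,\qquad P(x)=\sum_ab_ax^{\alpha(a)}.$$
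Then $P$ is homogeneous of degree $d=NKp^2$. Expanding the logarithm gives
$$\log\big(N^dx(z)^{\alpha(a)}\big)=K\big(a\cdot z-|z|^2/2\big)+O(1/p),$$
with all derivatives, on compact sets. So $K^{-1}\log(N^dP)$ tends to $\Phi_K-|z|^2/2$ as $p\to\infty$.

Since $\alpha(a)/d=x(a)$, the first formula in (6) shows that in the coordinate $z$ the map $\mathscr T_P$ is the average of the points $a$ with weights $b_ax^{\alpha(a)}$. It therefore tends to $\nabla\Phi_K$ in $C^1$. Fix a large $p$, and give the missing monomials sufficiently small positive coefficients. This gives (b) and completes the proof.

COROLLARY. *Let $n\geq 2$, and let $\sigma_1,\dots,\sigma_k$ be systems that increase the same Morse function isotopically on a hill in $R^n$. If their product is Morse–Smale, it is equivalent to a single transformation $\mathscr T_Q$ in $n+1$ variables. In particular, if $\mathscr T_P$ is Morse–Smale on a hill in $M$, each of its iterates there is equivalent to some $\mathscr T_Q$.*

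Indeed, the product of the isotopies satisfies (i)–(iii).

**5. Surfaces.** In dimension two the Morse function can be removed from the criterion. We use Pixton's theorem [16]: for every Morse–Smale diffeomorphism of a closed surface there is a Morse function whose critical points are the periodic points and which increases strictly along all other orbits.

THEOREM 7. *Let $\sigma$ be a Morse–Smale diffeomorphism of a closed connected oriented Riemannian surface $X$, and let $0<\varepsilon\le\varepsilon_X$. Then $\sigma$ is conjugate to a Morse–Smale map $G_u$ with $u$ $\varepsilon$-small if and only if its periodic points are fixed, its saddles have positive eigenvalues, and it is isotopic to the identity relative to its fixed points.*

*Proof.* The three conditions hold for $G_u$. They are invariant under conjugacy, since the second says that every separatrix is mapped to itself.

Conversely, let $f$ be given by Pixton's theorem. Replacing $\sigma$ by $\varphi_\eta\sigma$ with $\eta$ small, we may assume that $\sigma$ is strict. Adding small constants to $f$ near the points of $C$, we may assume that each critical value $v$ belongs to one critical point $q_v$. Write $\sigma\sim\sigma'$ when the two maps are joined by diffeomorphisms satisfying (ii) and (iii). By Theorem 4 it suffices to show that $\sigma\sim I$.

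We first arrange that $\sigma=\varphi_1$ near $C$. In a Morse chart, the maps $\sigma(\lambda x)/\lambda$ join the germ of $\sigma$ to its linear part through germs satisfying (2). The same holds for $\varphi_1$. At an extremum, the matrices of positive determinant satisfying (3) form a connected set. At a saddle, write $f=f(q)+xy$. A matrix $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ has positive eigenvalues and satisfies (3) exactly when its entries are positive and
$$0<\sqrt{ad}-\sqrt{bc}<1<\sqrt{ad}+\sqrt{bc}.$$
This set is also connected. The path $\sigma_{a,1}$ of (4) requires only a path of germs at $C$, and it gives the desired deformation.

Let $\mathscr K$ be the set of diffeomorphisms $k$ that equal $\varphi_1$ near $C$ and satisfy
$$k\{f\ge v\}\subset\{f>v\}\cup\{q_v\}$$
for every critical value $v$. We now have $\sigma\in\mathscr K$.

Consider a path in $\mathscr K$ whose members all equal $\varphi_1$ on an open set $B\supset C$. We claim that $\varphi_Tk\varphi_T$ satisfies (ii) along the path when $T$ is large. This means that $f(\varphi_{-T}y)\le f(\varphi_Tky)$, which is clear for $y\in B$. For $y\notin B$, choose consecutive critical values with $v\le f(y)\le v'$. Then $y$ and $ky$ lie in the compact sets $\{f\le v'\}\setminus B$ and $\{f\ge v\}\setminus\varphi_1B$, which contain no critical point. So, for a large $T$ independent of $y$ and $k$,
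$$f(\varphi_{-T}y)<\tfrac12(v+v')<f(\varphi_Tky).$$
This proves the claim.

Next we deform $\sigma$ in $\mathscr K$ until it equals $\varphi_1$ near every critical level set. We work downward from the top level, which is a point. Suppose that $k$ has this property at the levels $v'$ and above, and let $v$ be the next critical value below $v'$. Then $k\{f\ge v'\}=\varphi_1\{f\ge v'\}$. The set
$$\Omega=\{f>v\}\setminus\varphi_1\{f\ge v'\}$$
is a union of open annuli, one for each annulus $A$ of $\{v<f<v'\}$. Both $k$ and $\varphi_1$ embed $A$ in the corresponding annulus, and they agree near its upper end.

If the lower boundary of $A$ is a point, there is nothing to do. Otherwise its two images are equally oriented core curves. They touch the lower edge of the annulus only at the corners at $q_v$, of which there are at most two, and they agree near these corners. An isotopy with compact support in $\Omega$ therefore carries one image to the other, pointwise and together with a neighborhood. Composing $k$ with this isotopy keeps it in $\mathscr K$ and does not change it near the higher critical levels. This completes the induction.

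Now $\varphi_{-1}k$ is supported in the annuli between critical levels. Within them it is isotopic to a product $D$ of Dehn twists that rotate the level circles and preserve $f$. By the claim,
$$\sigma\sim\varphi_T\sigma\varphi_T\sim\varphi_{T+1}D\varphi_T\sim D.$$

The nonsingular level circles fall into finitely many maximal families of parallel circles. Through maps preserving $f$, the twists in one family can be slid together. If the family ends at an extremum, they can be undone by a rotation about that point.

A circle in one of the remaining families bounds no disk containing fewer than two points of $C$. Circles of different families are not isotopic in $X\setminus C$, because an annulus without critical points that is bounded by level circles belongs to one family. Twists about such a system of disjoint curves freely generate an abelian subgroup of the mapping class group of $(X,C)$ [7, Chapter 3]. Since $D$ is trivial in that group, the remaining exponents vanish. Hence $D\sim I$, and the theorem is proved.

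**6. Two illustrative examples.** Let $f$ be a Morse function on the sphere with one minimum, three maxima, and two saddles $p,q$ with $f(p)<f(q)$. Assume that no gradient line joins the saddles, and that $f=c+s$ in a collar of a level $c$ between them. One circle $L$ of this level bounds a disk containing $q$ and two maxima. It is crossed by one unstable separatrix of $p$ and by both stable separatrices of $q$. Deleting a small sublevel disk about the minimum leaves a plane hill $W$.

For $G_{\eta f}$ with $\eta$ small, the three separatrices become disjoint circles in the torus $(L\times R)/\tau$. Given $k\ge1$, choose $g\in\Gamma_0$ that makes the first circle cross the other two transversally in $2k$ points altogether. An insert with transit map close to $g$ gives a Morse–Smale gradient step with exactly $2k$ orbits from $p$ to $q$. By Theorem 6 this system occurs for a form $P$ in three variables.

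These systems are inequivalent for different $k$. None of them is the time-one map of a continuous flow, since the flow would preserve the countable set of heteroclinic points and so would fix each of them. That discretization can split a connection into transversal orbits is known, cf. [8]. Theorem 3 shows that the position of the separatrix can be prescribed within its isotopy class, to any accuracy.

For the second example, let $D$ be a Dehn twist about $L$ that preserves $f$. Let $\sigma$ be a small Morse–Smale perturbation of $\varphi_1D$, made away from $C$. Then $\sigma$ is a proper growth transformation in the sense of [3], and it agrees with the gradient flow near every fixed point. But $(W,\sigma)$ is equivalent to no system of class (b).

Indeed, in a system of class (a), every loop $\ell$ avoiding the fixed points is freely homotopic to its image in the complement of those points. In an equivalent system the same is therefore true of $\sigma^k\ell$ for large $k$. This fails for a loop crossing $L$ essentially.

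**7. Proof of Theorem 3.** We spread a large change of the gluing over many small steps, as is done for general diffeomorphisms in [4]. To keep every step a gradient we use Lie brackets, as in control theory [1].

We shall use the convergence of Euler's method in the following form. If smooth maps have the form $I+\delta Z_{k\delta}+o(\delta)$, uniformly with all derivatives, then the product of $O(1/\delta)$ consecutive ones converges in $C^\infty$ to the flow of the field $Z_t$. This is the usual theorem applied to jets.

It yields the product formulas for the flow of a sum and of a bracket. Consequently, if $\mathscr R$ is a closed subsemigroup of $\Gamma$ containing the identity, then the fields $Z$ on $L\times S^1$ with $\exp tZ\in\mathscr R$ for all real $t$ form a closed Lie algebra. Moreover $\mathscr R$ contains the flow of every smooth time-dependent field with values in that algebra.

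LEMMA 2. *Let $\mathfrak g$ be a closed Lie algebra of smooth vector fields on a closed manifold. Suppose that the manifold is covered by open sets $B$, each with a Riemannian metric, such that $\mathfrak g$ contains the gradients of all functions with compact support in $B$. Then $\mathfrak g$ contains every smooth vector field.*

*Proof.* For such functions $p$ and $q$,
$$[\nabla p,\nabla q]=\nabla\langle\nabla p,\nabla q\rangle-2(\nabla^2p)\nabla q,$$
so $(\nabla^2p)\nabla q\in\mathfrak g$. Let $\xi$ be a vector-valued distribution annihilating $\mathfrak g$. Then $\operatorname{div}((\nabla^2p)\xi)=0$ in $B$ for all $p$.

The left side is a differential operator of order three in $p$, with distributions as coefficients. Testing it locally on polynomials of increasing degree shows that all its coefficients vanish. Its principal symbol is $|\zeta|^2\langle\zeta,\xi\rangle$, so $\xi=0$ in $B$. The Hahn–Banach theorem finishes the proof.

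LEMMA 3. *Let $J$ lie in the interior of $J'$. If $\delta$ and $\delta'$ are below a bound depending only on $J$, $J'$, $\varepsilon$ and the collar, then the transit map of any $\delta$-insert in $J$ is also the transit map of a $\delta'$-insert in $J'$.*

*Proof.* Choose $v(s)>0$ equal to $\delta$ on a fixed neighborhood of $J$, equal to $\delta'$ outside a fixed compact subinterval of the interior of $J'$, and satisfying $|v|+|v'|=O(\delta+\delta')$. Outside $J$, redefine $u$ so that $s+u'(s)$ is the time-one map of $v\,\partial_s$. The result is a $\delta'$-insert in $J'$.

Normalize the coordinate $\int ds/v$ to be $s/\delta$ near $J$. On the two sides of $J'$ it equals $s/\delta'+\kappa_\pm$. The transit map is unchanged in $\Gamma$ if the $\kappa_\pm$ are integers. Multiplying $v$ by factors between $1$ and $2$ on fixed subintervals varies each $\kappa_\pm$ continuously over a range of length at least a constant times $1/(\delta+\delta')$. So they can be made integers, and the lemma follows.

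For an open interval $I\subset(-r/4,r/4)$, let $\mathscr R(I)$ be the set of $g\in\Gamma$ with the following property: for each neighborhood of $g$ there are a compact interval $J\subset I$ and arbitrarily small $\delta$ for which some $\delta$-insert in $J$ has its transit map in that neighborhood. This set is closed. By Lemma 3 we may replace "arbitrarily small" by "all sufficiently small."

Placing two $\delta$-inserts in consecutive disjoint intervals composes their transit maps. Hence
$$\mathscr R(I_2)\mathscr R(I_1)\subset\mathscr R(I)\tag{8}$$
when $I_1,I_2\subset I$ and $I_1$ lies to the left of $I_2$.

Put $\mathscr R_a=\bigcap_{b>a}\mathscr R((a,b))$. This is a closed semigroup containing the identity, because there is always room for another insert between $a$ and a given $J$. Let $\mathfrak r_a$ be its Lie algebra. We show in three steps that $\mathfrak r_a$ contains all vector fields on $L\times S^1$. Each step holds for every $a$.

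(A) *$\mathscr R_a$ contains every element of $\Gamma$ that preserves $y$.*

Let $w$ be a function on $L\times S^1$, and let $\chi$ have compact support in $(a,b)$ and integral $1$. Put
$$u=\delta s+\delta^3\chi(s)w(y,s/\delta).$$
Its Hessian is $O(\delta)$, so it is a $\delta$-insert for small $\delta$. In the coordinates $y$ and $\theta=s/\delta$, the map $G_u$ is
$$y'=y+O(\delta^3),\qquad\theta'=\theta+1+\delta\chi(\delta\theta)w_\theta(y,\theta)+O(\delta^2),$$
with all derivatives. After $k$ is subtracted from $\theta$ at the $k$th step, this is Euler's method for $d\theta/ds=\chi(s)w_\theta$. So $\Theta_u\to\exp(w_\theta\partial_\theta)$. As $w$ is arbitrary, $w_\theta\partial_\theta\in\mathfrak r_a$.

The bracket of $\cos2\pi\theta\,\partial_\theta$ and $p(y)\sin2\pi\theta\,\partial_\theta$ is $2\pi p(y)\partial_\theta$. So $\mathfrak r_a$ contains every field tangent to the circles. An element of $\Gamma$ that preserves $y$ is joined to the identity by linear interpolation in $\theta$, and (A) follows.

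(B) *$\mathscr R_a$ contains $A\times I$ for every diffeomorphism $A$ of $L$ isotopic to the identity.*

Let $h$ be a function on $L$. Let $\chi$ have compact support in $(a,b)$ and equal $1$ on an interval $J_0$. Choose $\psi(s)$ with $\psi'>0$ so that

* $\psi'=1$ outside a compact interval $J\subset(a,b)$ containing the support of $\chi$,
* $\psi'$ is very large on $\operatorname{supp}\chi\setminus J_0$,
* $\int_{J_0}ds/\psi'=1$.

Then $U=\psi(s)+\chi(s)h(y)$ has $\partial_sU>0$, and its gradient lines satisfy
$$\frac{dy}{ds}=\frac{\chi(s)\,\nabla^{\gamma_s}h}{\psi'(s)+\chi'(s)h(y)} .$$
Following them across $J$ defines a diffeomorphism $Y$ of $L$. Outside $J_0$ the right side is as small as we wish in $C^\infty$. Inside $J_0$ the equation is the flow of $\nabla^{\gamma_s}h$ for a total time $1$. So by taking $J$ close to $a$ we can make $Y$ arbitrarily close to $\exp\nabla^{\gamma_a}h$.

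For small $\delta$, the function $\delta U$ is a $\delta$-insert. Let $Y_\delta(y,\theta)$ be the first component of its transit map. Since $G_{\delta U}$ is an Euler step for $\nabla U$, and $y$ does not change outside $J$, we have $Y_\delta(y,\theta)\to Y(y)$ in $C^\infty$. Hence $E_\delta(y,\theta)=(Y_\delta(y,\theta),\theta)$ belongs to $\Gamma$ for small $\delta$, and it tends to $Y\times I$.

We have no control of the second component of $\Theta_{\delta U}$, but we need none, because $E_\delta\Theta_{\delta U}^{-1}$ preserves $y$. By (A), this map is approximated as closely as we wish by inserts of very small step in a fixed interval between $J$ and $b$. By Lemma 3 these can be replaced by $\delta$-inserts in a slightly larger fixed interval. Placing such an insert after $\delta U$ gives a transit map arbitrarily close to $E_\delta$.

Thus $Y\times I\in\mathscr R((a,b))$. As $h$ and $b$ are arbitrary, $\nabla^{\gamma_a}h\in\mathfrak r_a$. By Lemma 2, applied on $L$, the algebra $\mathfrak r_a$ contains every vector field on $L$. This proves (B).

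(C) *$\mathfrak r_a$ contains every vector field on $L\times S^1$.*

Let $B$ be a coordinate ball in $L$ centered at $y=0$. Let $h(y,\theta)$ have compact support in a box $B\times(\theta_0,\theta_0+1)$. Fix $s_1\in(a,b)$ and a large integer $k$. With $p=\lfloor s_1/\delta\rfloor$, put
$$u=\delta s+\frac{\delta^2}{k}\sum_{i=1}^kh\Big(\frac y\delta,\ \frac s\delta-p-i\Big).$$
Its Hessian is $O(1/k)+O(\delta)$, so it is a $\delta$-insert for small $\delta$. By Lemma 3, $\Theta_u\in\mathscr R(I_2)$ for small $\delta$, where $I_2$ is a fixed interval about $s_1$ with closure in $(a,b)$.

Let $A_\delta$ be a diffeomorphism of $L$ that is isotopic to the identity and equals $y\mapsto\delta y$ on $B$. Apply (B) on each side of $I_2$ and use (8). We obtain
$$(A_\delta\times I)^{-1}\,\Theta_u\,(A_\delta\times I)\in\mathscr R((a,b)).\tag{9}$$

The map (9) is supported in the integer translates of the box. In the coordinates $(y/\delta,\ s/\delta-p)$, the metric divided by $\delta^2$ converges on bounded sets to the constant metric $\gamma_{s_1}(0)+d\theta^2$. Dividing both $u$ and the metric by $\delta^2$ does not change $G_u$. So, as $\delta\to0$, the map (9) converges in $C^\infty$ on the box to $(I+k^{-1}\nabla h)^k$, where the gradient is taken in that constant metric.

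Let $k\to\infty$ and then $s_1\to a$. It follows that $\exp\nabla h\in\mathscr R((a,b))$ for the metric $\gamma_a(0)+d\theta^2$. As $h$ and $b$ are arbitrary, $\nabla h\in\mathfrak r_a$. The boxes cover $L\times S^1$, so Lemma 2 proves (C).

By (C), $\Gamma_0\subset\mathscr R((-r/4,r/4))$. Let $\delta_0$ be the bound of Lemma 3 for $J=[-r/4,r/4]$ and $J'=[-r/3,r/3]$. That lemma converts the approximating inserts into $\delta$-inserts for any given $\delta<\delta_0$. This proves Theorem 3.
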